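# On the Cost of Delay in Universal Coding with Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coder that sees an individual sequence with a delay of $d$ symbols pays $d+1$ times the usual minimax redundancy against memoryless models. We ask what it pays against models with many contexts, and show that the cost of a context is governed by its shortest return time. For an alphabet of size $\alpha$, measure redundancy in units of $\frac{\alpha-1}{2}\ln n$. A context tree $S$ whose leaves have depth at least $4d$ then costs exactly $|S|+\alpha+\alpha^2+\cdots+\alpha^d$, so the price of the delay is additive and independent of the tree. If $d+1$ is divisible by every integer up to the depth, a tree costs exactly $(d+1)\sum_{s}1/g(s)$, where $g(s)$ is the least period of the word $s$. As $d\to\infty$, this expression is asymptotically exact for every tree and, with shortest cycle lengths in place of periods, for every strongly connected counter-free machine. For Markov models of order $k$, the factor $d+1$ is replaced by $\lceil (d+1)/k\rceil$, to within a factor $(\alpha/(\alpha-1))^2$, for all $k$ and $d$. A corresponding result holds for Hamming loss.

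**Index Terms:** Delayed prediction, minimax redundancy, context trees, finite-state machines, periods of words.

## 1 Introduction

Universal coding has a simple rule for pricing a model. For sequences of length $n$ over $\alpha$ letters, each conditioning context adds $\frac{\alpha-1}{2}\ln n$ to the minimax redundancy, up to lower order terms. The rule holds for memoryless models [1, 2], and for tree and finite-state models [3, 4]. Only the number of contexts matters, and not the way they are connected.

Weinberger and Ordentlich [5] studied decisions that must be made without the last $d$ symbols. For a single context, they proved that it is minimax to treat $d+1$ interleaved sub-sequences separately, which multiplies the redundancy by $d+1$. They also introduced reference strategies driven by the delayed state of a machine. For these, sub-sampling gives bounds in terms of the product of $d+1$ and the number of states. They observed that the delay is harmless on sequences in which no state recurs within $d$ steps [5, Section 4.1], but gave no converse for more than one state. This leaves a basic question. In the worst case, do the delay and the number of contexts really multiply?

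The later general bounds keep the product. This is true of reductions to undelayed learning [6, 7], and of the logarithmic bound for exp-concave losses, which is proportional to delay times dimension [8]. It is also known that sparse data make delays cheaper [9, 10]. Here, however, the sequence is arbitrary and generates its own contexts. We know of no earlier determination of the minimax redundancy in this setting.

We show that the product is usually far too large. Let $g(s)$ be the shortest possible time between two occurrences of the context $s$. Sub-sampling within each context codes as if the number of contexts were

$$M_d=\sum_{s\in S}\left\lceil\frac{d+1}{g(s)}\right\rceil. \tag{1}$$

This is an easy refinement of [5]. Our main results are three converses:

- If all leaves of a tree have depth at least $4d$, then (1) is optimal and equals $|S|+\alpha+\cdots+\alpha^d$.
- If $d+1$ is a multiple of $1,2,\ldots,k$, then (1) is optimal for every tree of depth $k$.
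- As $d\to\infty$, (1) is optimal up to a factor $1+o(1)$ for every tree and every strongly connected counter-free machine.

For example, a binary Markov model of order 12 has 4096 contexts. With $d=3$, the product bound charges for 16384 contexts, while the true charge is 4110.

The converse in [5] repeats each symbol $d+1$ times. In a Markov model, this makes only the constant contexts recur quickly. To make every context expensive, an adversary must spend long periods on each shortest cycle. But the symbols that steer the sequence onto a cycle are also the symbols being predicted, and frequent predictable steering gives the coder a gain linear in $n$. Moreover, the shortest cycle through one context may pass through other contexts too slowly, and so teach the coder their parameters cheaply.

We address the first difficulty by steering through the *joint* law of nearby symbols, while their individual laws stay fixed. We address the second by visiting short cycles much more often than long ones. The repetition of outcomes is taken from [5], and the mutual information bound from [11]. The role of periods in the overlaps of words is classical [12].

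Section 2 gives the upper bound and a general tool for lower bounds, which is proved in the Appendix. Sections 3, 4 and 5 prove the three converses. Section 4 also treats Markov models with arbitrary delay, under both logarithmic and Hamming loss.

## 2 Sub-sampling within contexts

Let $A$ be an alphabet of size $\alpha\ge2$, and let $\tau=d+1$. A model assigns to each history $x^t=x_1\cdots x_t$ a context $s(x^t)$ in a finite set $S$. We consider two kinds of model.

In a *machine*, $s(x^t)$ is the state reached on reading $x^t$, and is the initial state for $t\le0$. We assume that the transition graph is strongly connected, and let $g(s)$ be the length of a shortest cycle through $s$.

In a *tree*, $S$ is a set of nonempty words such that every left-infinite sequence has exactly one suffix in $S$. That suffix is the context, with $x_t$ equal to a fixed letter for $t\le0$. We write $k_0$ and $k$ for the smallest and largest lengths in $S$. An integer $p\ge1$ is a *period* of a word if letters $p$ places apart in it are equal; in particular, every $p\ge|s|$ is a period of $s$. We let $g(s)$ be the least period. The Markov model of order $k$ is the tree $A^k$.

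As in [5], the reference strategies predict $x_t$ from the delayed context $c_t=s(x^{t-\tau})$. The minimax redundancy is

$$R_d(n)=\inf_q\max_{x^n}\max_\theta\sum_{t=1}^n\ln\frac{\theta_{c_t}(x_t)}{q_t(x_t|x^{t-\tau})},$$

where $\theta=(\theta_s)_{s\in S}$ ranges over families of distributions on $A$. Let $\underline D_d$ and $\overline D_d$ be the lower and upper limits of

$$\frac{R_d(n)}{\frac{\alpha-1}{2}\ln n}$$

as $n\to\infty$. We write $D_d$ when they agree.

**Theorem 1** *For every tree or machine, $R_d(n)\le\frac{\alpha-1}{2}M_d\ln n+O(1)$. For every tree,*

$$M_d\le|S|+\alpha+\alpha^2+\cdots+\alpha^d. \tag{2}$$

*Proof:* Code the first $\tau$ symbols uniformly. After that, the times with $c_t=s$ are at least $g(s)$ apart. Assign these times cyclically to $\lceil\tau/g(s)\rceil$ Krichevsky–Trofimov estimators. Successive uses of one estimator are at least $\tau$ apart, so it has seen all its earlier outcomes. Each estimator has pointwise redundancy at most $\frac{\alpha-1}{2}\ln n+O(1)$ against every fixed distribution [1, 2]. Summing over the $M_d$ estimators proves the first claim.

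For a tree, place $s$ so that it ends at time 0, and extend it with period $g(s)$ to a two-sided sequence $z^s$. The map $s\mapsto z^s$ is injective, since $s$ is the context of $z^s$ at time 0. The integer $\lceil\tau/g(s)\rceil-1=\lfloor d/g(s)\rfloor$ counts the periods $j\le d$ of $z^s$. Exactly $\alpha^j$ sequences have period $j$, which gives (2). □

**A random construction.** All our converses for logarithmic loss use the following scheme. Its parameters are a number $\eta\in[0,1/3)$ and, for each context, positive integers $m_s,N_s$ and a set $\Theta_s$ of distributions. This set is one of

$$\Theta^{\rm u}=\Big\{\psi:\tfrac{2}{3\alpha}\le\psi(b)\le\tfrac{4}{3\alpha}\text{ for all }b\Big\},\qquad
\Theta(a,\epsilon)=\{\psi:\epsilon\le\psi(b)\le2\epsilon\text{ for all }b\ne a\},$$

where $0<\epsilon\le1/(4\alpha)$. In the second case, $a$ is the *preferred letter* of $s$.

Choose the $\theta_s$ independently and uniformly in $\Theta_s$. Given $\theta$, let the *draws* $y_{s,1},y_{s,2},\ldots$ be independent with law $\theta_s$. Put

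$$\bar\theta_{s,i}=E[\theta_s\mid y_{s,1},\ldots,y_{s,i}]\in\Theta_s.$$

The sequence is generated one *group* at a time. A group $G$ is a set of times not yet generated, which contains the earliest such time and satisfies $\max G-\min G<\tau$. The group, together with *target letters* $(z_t)_{t\in G}$, is chosen as a function of the history. The history consists of all randomness used so far, and does not include $\theta$. Since $t-\tau<\min G$ for $t\in G$, the history determines the contexts $c_t$ and the coder's predictions on $G$.

A context $s$ is *full* in $G$ if $c_t=s$ for at least $m_s$ times $t\in G$. Otherwise, its occurrences in $G$ are *stray*. Let $i_s$ be the number of draws of $s$ consumed so far, and set

$$\psi_s=\begin{cases}\bar\theta_{s,i_s}&\text{if $s$ is full,}\\ \bar\theta_{s,\,N_s\lfloor i_s/N_s\rfloor}&\text{otherwise.}\end{cases}$$

The symbols of $G$ are produced in two steps.

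1. Take one uniform variable $U\in[0,1]$. For each $t\in G$, let $x_t$ be the $U$-quantile of $\psi_{c_t}$, with $A$ ordered so that $z_t$ comes first and the other letters follow in a fixed order.
2. Toss one coin. With probability $1-\eta$, consume the next draw $y_{s,i_s+1}$ of every full context $s$, and overwrite with it every $x_t$, $t\in G$, for which $c_t=s$.

Conditionally on $\theta$ and the history, the rule has three properties.

- **(a)** Times in $G$ with the same pair $(c_t,z_t)$ receive the same letter.
- **(b)** The law of $x_t$ belongs to $\Theta_{c_t}$.
- **(c)** The whole group equals its target with probability at least $\eta\min_{s,b}\psi_s(b)$.

An *epoch* of $s$ is a maximal run of groups over which $\lfloor i_s/N_s\rfloor$ is constant.

**Lemma 1** *Suppose that, given $\theta$ and the history at the start of any epoch of any context $s$, the epoch contains in expectation at most $T<\infty$ symbols and at most $b_s$ stray occurrences of $s$. Then*

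$$\underline D_d\ge\sum_{s\in S}\left[(1-3\eta)m_s-\frac{4b_s}{N_s}\right].$$

Lemma 1 is proved in the Appendix. When we verify its hypotheses, probabilities are conditional on $\theta$ and the history, and all bounds are uniform in both. To split an interval of times into $p$ *columns* means to use its residue classes modulo $p$ as groups, in the order of their first elements.

## 3 Deep trees

When the contexts are long compared with the delay, the additive bound (2) is the exact answer.

**Theorem 2** *If $d\ge1$ and all leaves of the tree $S$ have depth at least $4d$, then*

$$D_d=|S|+\alpha+\alpha^2+\cdots+\alpha^d.$$

*Proof:* Call a two-sided sequence or a context *short* if it has a period at most $d$. By the theorem of Fine and Wilf [13], sequences with periods $p$ and $q$ that agree at $p+q-\gcd(p,q)$ consecutive positions are equal. In particular:

**(F)** Two short sequences that agree at $2d$ consecutive positions are equal.

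If $z$ is short and $s$ is its context at time 0, then $s$ is short and (F) gives $z=z^s$. Hence (2) is an equality, and it remains to prove $\underline D_d\ge M_d$.

Apply Lemma 1 with $\eta=0$, constant targets, $m_s=\lceil\tau/g(s)\rceil$, and $N_s=1/\epsilon$ a large integer. For short $s$, take $\Theta_s=\Theta(z^s_\tau,\epsilon)$, so that the preferred letter continues the periodic pattern. For the other contexts, take $\Theta_s=\Theta^{\rm u}$. These have $m_s=1$ and are never stray.

Let $K=k+4d$, and generate the sequence in blocks. If the last $K$ symbols agree with a short sequence of least period $p$, the next block is *locked*. It then has length $p\lceil\tau/p\rceil\le2d$ and is split into $p$ columns, each of diameter less than $\tau$. Otherwise, the next block is a single symbol.

*Attempts.* Fix a short context $s$, and let $p=g(s)$. An *attempt* begins at any block end at which none is running and the last $4d$ symbols agree with a shift $z$ of $z^s$. It ends with the first block that disagrees with $z$.

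As long as the sequence follows $z$, each context used ends with $2d$ letters of $z$. If that context is short, (F) shows that its preferred letter is the one prescribed by $z$. Thus each single symbol follows $z$ with probability at least $2/(3\alpha)$.

After at most $K$ such symbols, the blocks are locked. Each column then has a constant short context of least period $p$. That context is full, and the column follows $z$ with probability at least $1-2\alpha\epsilon$. One column in each block has context $s$. Hence, from any block end, a running attempt consumes $N_s$ further draws of $s$ with probability at least

$$\left(\tfrac{2}{3\alpha}\right)^K(1-2\alpha\epsilon)^{d/\epsilon}\ge c>0,$$

where $c$ does not depend on $\epsilon$. These draws complete the current epoch. So at most $1/c$ attempts begin in an epoch, in expectation.

*Stray occurrences.* Suppose that $s(x^t)=s$ with $t\ge0$, and let $t'\le t$ be the latest block end. Then an attempt is running just after $t'$. This is clear if $t'=t$. Otherwise, $t$ lies in a locked block and $t-t'<2d$. The word $s$ then overlaps the $K$ symbols ending at $t'$ in at least $2d$ positions, so by (F) those symbols agree with a shift of $z^s$.

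The occurrence $c_{t+\tau}=s$ is not stray if $t+\tau$ falls in a locked block of this attempt other than its last block. Each attempt therefore accounts for at most $K+2d+\tau$ stray occurrences. At most one attempt is running when an epoch starts. Earlier attempts and the initial padding add at most $\tau$ stray occurrences to the epoch. Thus $b_s$ is bounded independently of $\epsilon$.

*Epoch lengths.* The first symbol of a locked block breaks the periodic pattern with probability at least $\epsilon$. If it does, (F) and the choice of $K$ imply that the next $k$ blocks are single symbols. A single symbol takes each value with probability at least $\epsilon$.

From any history, we can therefore reach any given context in bounded time, with probability bounded away from zero. We spell it out, and if a lock intervenes, we break the lock and start again. This yields a draw if the context is not short, and a running attempt if it is short. Hence $T<\infty$ for each $\epsilon$.

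Lemma 1 gives $\underline D_d\ge M_d-O(\epsilon)$. Let $\epsilon\to0$. □

## 4 Delays matched to the periods

For longer delays, the shortest cycles of different contexts overlap. We now choose preferred letters that preserve many of these cycles at once.

**Theorem 3** *Let $S$ be a tree, and let $L\ge k$ be an integer with $\tau\le L<\tau+k_0$. Let $\pi(s)$ be the least period of $s$ that divides $L$ and exceeds $L-\tau$. Then*

$$\underline D_d\ge\sum_{s\in S}\frac{L}{\pi(s)}.$$

The number $\pi(s)$ exists because $L$ itself qualifies.

*Proof:* Fix $\eta\in(0,1/3)$ and a large integer $\Lambda$. Set

$$\epsilon=\Lambda^{-L},\qquad m_s=L/\pi(s),\qquad N_s=\Lambda^{L+1-\pi(s)}/\epsilon.$$

Take $\Theta_s=\Theta(a_s,\epsilon)$, where $a_s$ is the letter $L-\tau$ places before the last letter of $s$. The preferred value of $x_t$ is then always $x_{t-L}$. Below, $c$ and $C$ denote positive constants that may change from line to line but do not depend on $\Lambda$.

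Generate blocks of length $L$, arranged in *phases* that are assigned to the contexts in cyclic order. In the phase of $s$, put $p=\pi(s)$ and split each block into $p$ columns. These are valid groups because $L-p<\tau$. The target is a fixed $p$-periodic sequence containing $s$. The phase ends with the block in which it consumes its $N_s$-th draw of $s$.

Call a block a *change* if it differs from its predecessor. Call it *calm* if it is $p$-periodic and equals its two predecessors. Since $\tau+k\le2L$, each column of a calm block has a constant context $u$, and $p$ is a period of $u$. Thus $\pi(u)\le p$, and $u$ is full if $\pi(u)=p$. Consequently, a calm block has no stray occurrence of any $u$ with $\pi(u)\ge p$.

The following estimates hold for the remainder of the phase, starting from any block end.

*Reaching the target.* By (b), a block is a change with probability at most $2\alpha L\epsilon$. Suppose the previous block differs from the target in some column. By (b) and (c), the next block corrects that column and leaves all others unchanged with probability at least $\eta\epsilon/2$.

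Away from the target, changes therefore have probability at least $c\epsilon$ per block, and each change is such a correction with conditional probability at least $c$. At most $p$ successive corrections are needed. The expected number of blocks until the target is reached or the phase ends is thus at most $C/\epsilon$.

*Length of the phase.* Once reached, the target is repeated another $1/\epsilon+1$ times with probability at least $c$. In a calm block equal to the target, $s$ is full in some column. Cut the phase into stretches of $C/\epsilon$ blocks. By Markov's inequality, each stretch has probability at least $c$ of either ending the phase or containing $1/\epsilon$ groups in which $s$ is full.

The expected number of groups of the phase in which $s$ is full is at most $N_s/(1-\eta)+L$. The expected number of stretches is therefore at most $C(\epsilon N_s+1)$, and

$$E[\text{number of blocks}]\le CN_s. \tag{3}$$

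*Blocks that are not calm.* By (3), the expected number of changes is at most $C\epsilon N_s$. It remains to count the blocks that are not $p$-periodic.

Suppose that such a block follows a $p$-periodic one, and let $G$ be its first nonconstant column. Then $G$ differs from the corresponding column of the preceding block. By (a), the contexts on $G$ are not all equal. These contexts depend only on the two preceding blocks and the earlier columns of the current one. Hence either the preceding block was a change, or an earlier column of the current block has also changed.

By (b), periodicity is therefore lost with probability at most $C\epsilon$ just after a change, and at most $C\epsilon^2$ otherwise. Including a possible initial run, the expected number of runs of non-periodic blocks is at most $C(1+\epsilon^2N_s)$. Each run has expected length at most $C/\epsilon$, because it has ended by the time the target is reached.

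A block that is not calm is non-periodic, is a change, or follows a change. Using $\epsilon N_s\le\Lambda^L=1/\epsilon$, we obtain

$$E[\text{number of blocks that are not calm}]\le C(1/\epsilon+\epsilon N_s)\le C/\epsilon. \tag{4}$$

*Conclusion.* Fix a context $u$, and consider its expected number of stray occurrences in the phase of $s$. If $\pi(s)>\pi(u)$, this is at most $CN_s\le CN_u/\Lambda$ by (3). If $\pi(s)\le\pi(u)$, it is at most $C/\epsilon\le CN_u/\Lambda$ by (4).

An epoch of $u$ meets at most $|S|+1$ phases, and an initial partial block adds at most $L$ symbols. Thus $T<\infty$ and $b_u/N_u\le C/\Lambda$. Apply Lemma 1, and let $\Lambda\to\infty$ and then $\eta\to0$. □

Taking $L=\tau$ and comparing with Theorem 1 gives the second exact formula.

**Corollary 1** *If $d+1$ is a multiple of $1,2,\ldots,k$, then every tree of depth $k$ satisfies*

$$D_d=(d+1)\sum_{s\in S}\frac1{g(s)}.$$

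For binary Markov models of orders $1,2,3,4$, the sum equals $2$, $3$, $13/3$ and $13/2$, respectively. A different choice of $L$ handles every delay.

**Corollary 2** *For the Markov model of order $k\ge1$ and every $d\ge0$,*

$$\alpha^k\left\lceil\frac{d+1}{k}\right\rceil\le\underline D_d\le\overline D_d\le M_d\le\left(\frac{\alpha}{\alpha-1}\right)^2\alpha^k\left\lceil\frac{d+1}{k}\right\rceil.$$

*If $k\to\infty$ and $(d+1)/k$ tends to a positive non-integer $\rho$, then $\alpha^{-k}\underline D_d$ and $\alpha^{-k}\overline D_d$ both tend to $\lceil\rho\rceil$.*

*Proof:* Take $L=k\lceil\tau/k\rceil$ in Theorem 3. Then $\pi(s)\le k$ for all $s$, which gives the lower bound.

For $0\le j<k$, at most a fraction $\alpha^{-j}$ of the contexts have $g(s)=k-j$. Also, $\lceil\tau/(k-j)\rceil\le(j+1)\lceil\tau/k\rceil$. The upper bound follows from $\sum_{j\ge0}(j+1)\alpha^{-j}=(\alpha/(\alpha-1))^2$. The limit follows by dominated convergence, since $\lceil\tau/(k-j)\rceil\to\lceil\rho\rceil$ for each fixed $j$. □

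**Discussion.** For long contexts, the redundancy is a staircase in the delay, with steps of width $k$. For a byte alphabet, Corollary 2 determines its leading coefficient to within one percent, for every order and every delay.

**Hamming loss.** The same factor governs randomized binary prediction. Let $R^{\rm H}_d(n)$ be the minimax excess of the expected number of errors over that of the best fixed function of $c_t$. For the Markov model of order $k$, the bound in [5, Section 4.1] is $O(\sqrt{2^k\tau n})$. The true order is smaller by a factor $\sqrt{\min(\tau,k)}$.

**Theorem 4** *Let $m=\lceil\tau/k\rceil$. For the binary Markov model of order $k\ge1$, as $n\to\infty$,*

$$(1-o(1))\sqrt{\frac{2^kmn}{8\pi}}\le R^{\rm H}_d(n)\le C\sqrt{2^kmn}+\tau,$$

*where $C$ is an absolute constant.*

*Proof:* In Theorem 1, replace each estimator by a horizon-free binary predictor with regret $O(\sqrt N)$ on $N$ outcomes [14]. The Cauchy–Schwarz inequality and Corollary 2 give the upper bound.

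For the lower bound, let $A=\{-1,1\}$ and use independent blocks of length $\tau$. Each block is a prefix of the periodic repetition of a uniform word in $A^k$. Given $x^{t-\tau}$, the symbol $x_t$ is a fair coin. Every predictor therefore has expected regret $\frac12\sum_sE|Y_s|$, where $Y_s=\sum_{t\le n:\,c_t=s}x_t$.

The contributions of the blocks to $Y_s$ are bounded martingale differences. Apart from an initial segment, they are stationary and finitely dependent. Their variance is $\sum_{i=1}^kE\nu_i^2$, where $\nu_i$ counts the positions of the block that are congruent to $i$ modulo $k$ and have context $s$.

Any $k$ consecutive symbols are uniformly distributed, so this variance is at least $\sum_iE\nu_i=\tau2^{-k}$. Within each residue class, the contexts at positions $k$ and beyond coincide, and there are at least $m-2$ of them. For $m\ge4$, the variance is therefore at least $k(m-2)^22^{-k}$. In all cases it is at least $\tau m2^{-k}/4$. The central limit theorem gives $E|Y_s|\ge(1-o(1))\sqrt{mn2^{-k}/(2\pi)}$. Sum over $s$. □

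## 5 Long delays and finite-state machines

When the delay is long, neither divisibility nor finite memory is needed. A machine is *counter-free* [15] if, whenever a positive power of a word $w$ leads from a state back to itself, $w$ does so too. Examples include finite-memory machines, saturating counters and move-to-front lists.

**Theorem 5** *For every tree and every strongly connected counter-free machine,*

$$\lim_{d\to\infty}\frac{\underline D_d}{d+1}=\lim_{d\to\infty}\frac{\overline D_d}{d+1}=\sum_{s\in S}\frac1{g(s)}.$$

*Proof:* The upper bound follows from Theorem 1. For the converse, put $K=k$ for a tree and $K=|S|^2$ for a machine. Then $g(s)\le K$, and the following two facts hold.

**(i)** From any history, $s$ can be reached by a nonempty word of length at most $K$, after which repeating some word $w_s$ returns to $s$ every $g(s)$ steps. In a tree, write $s$ and repeat its last $g(s)$ letters. In a machine, use a path to $s$ and a shortest cycle.

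**(ii)** If $p\le\max_sg(s)$, $t\ge K+p$, and $x_i=x_{i-p}$ for $t-K<i\le t$, then $s(x^t)=s(x^{t-p})$. This is immediate for a tree. In a machine, $x^t$ ends with $w^{|S|+1}$ for some $w$ of length $p$. Iterating $w$ reaches a cycle of states within $|S|$ iterations, and this cycle is a fixed point because the machine is counter-free.

Fix $\eta\in(0,1/3)$ and let $\tau\ge K/\eta$. Apply Lemma 1 with

$$\Theta_s=\Theta^{\rm u},\qquad m_s=\left\lceil\frac{(1-\eta)\tau}{g(s)}\right\rceil,\qquad N_s=\Lambda^{K+1-g(s)},\qquad\Lambda=\lceil\tau^{1/K}\rceil.$$

The constants $c$ and $C$ now depend only on $\eta$ and the model.

The groups are consecutive blocks of length $\tau$. Phases are assigned cyclically, and the phase of $s$ lasts until it has consumed $N_s$ draws of $s$. In this phase, the target of each block is a word as in (i), followed by repetitions of $w_s$. Call a block a *hit* if it equals its target.

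By (c), each block is a hit with probability at least $c$. A hit reaches $s$ at least $(\tau-K)/g(s)$ times, so $s$ is full in the next block. From any point, the remainder of the phase therefore has at most $CN_s$ blocks in expectation.

Let $p=g(s)$. We say that a list is periodic beyond $Z$ if each entry after position $Z$ equals the entry $p$ places earlier. Every target is periodic beyond $2K$. If a block is periodic beyond $Z\ge2K$, then by (ii) the contexts used in the next block are periodic beyond $Z+K$. By (a), so are the letters of that block. By induction, the contexts used in the $h$-th block after a hit are periodic beyond

$$Z_h=(h+2)K.$$

Consider such a block and a context $u$ with $g(u)\ge p$. If $u$ occurs beyond $Z_h$, then $g(u)=p$ and $u$ occurs at least $(\tau-Z_h)/p$ times. It is then full, unless $Z_h>\eta\tau$. In every case, the block has at most $Z_h/\eta$ stray occurrences of $u$.

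The expected number of stray occurrences of $u$ after one hit, up to and including the next hit in the phase, is thus at most

$$\sum_{h\ge1}(1-c)^{h-1}Z_h/\eta\le C.$$

The blocks up to the first hit contribute at most $C\tau$. When $g(u)\ge g(s)$, the phase therefore contributes at most $C(N_s+\tau)\le C\tau$ in expectation, and $N_u\ge\Lambda$. When $g(u)<g(s)$, it contributes at most its expected length, which is $C\tau N_s\le C\tau N_u/\Lambda$.

An epoch meets at most $|S|+1$ phases. Hence $T<\infty$ and $b_u/N_u\le C\tau/\Lambda$, and Lemma 1 gives

$$\frac{\underline D_d}{\tau}\ge(1-3\eta)(1-\eta)\sum_{s\in S}\frac1{g(s)}-\frac C\Lambda.$$

Let $\tau\to\infty$ and then $\eta\to0$. □

**Discussion.** For these models, the product $(d+1)|S|$ is asymptotically correct as $d\to\infty$ exactly when every context can follow itself immediately. We have not determined $D_d$ exactly for all intermediate delays, and we do not know whether Theorem 5 extends to machines that are not counter-free.

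## A Appendix: Proof of Lemma 1

We begin with some estimates for a single context. For $\psi,\theta_s\in\Theta_s$, the ratios $u=\theta_s(a)/\psi(a)$ lie in $[1/2,2]$. On this interval, $u-1-\ln u\le2(u\ln u-u+1)$, as one sees by comparing second derivatives. Hence

$$\mathrm{KL}(\psi\|\theta_s)\le2\,\mathrm{KL}(\theta_s\|\psi). \tag{A.1}$$

Put $\Delta_{s,i}=\mathrm{KL}(\theta_s\|\bar\theta_{s,i})$. We claim that

$$E\Delta_{s,i}\le\frac{\alpha-1}{i+1},\qquad E\Delta_{s,i}^2=O\big((i+1)^{-2}\big),\qquad\sum_{i<n}E\Delta_{s,i}\ge\frac{\alpha-1}{2}\ln n-O(1), \tag{A.2}$$

where the implied constants may depend on $\Theta_s$.

For the first bound, the posterior mean minimizes the expected divergence. We may therefore replace it by the estimate $(n_a+1)/(i+\alpha)$, where $n_a$ counts the letter $a$ among the first $i$ draws. Bounding the divergence by the $\chi^2$ distance, and using $E[1/(n_a+1)\mid\theta]\le1/((i+1)\theta_s(a))$, gives $(i+\alpha)/(i+1)-1$.

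For the second, let $\hat\theta$ be the empirical distribution of $i\ge1$ draws. By Jensen's inequality,

$$E\|\theta_s-\bar\theta_{s,i}\|^4\le16E\|\theta_s-\hat\theta\|^4=O(i^{-2}).$$

On $\Theta_s$, the divergence is at most a constant times the squared distance.

For the third, the sum is the mutual information between $\theta_s$ and its first $n$ draws. Each of the $\alpha-1$ free coordinates of $\theta_s$ can be estimated with mean square error at most $1/n$. The conditional differential entropy of $\theta_s$ is therefore at most $\frac{\alpha-1}{2}\ln(2\pi e/n)$, which proves (A.2).

Now fix a coder $q$, and let it predict uniformly after time $n$. Let $J$ be the collection of groups whose first element is at most $n$. Whether a group belongs to $J$ is determined by the history that precedes it. These groups cover $\{1,\ldots,n\}$ and fewer than $\tau$ later times. Comparing $q$ with the random parameter $\theta$, we see that its worst-case redundancy is at least

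$$E\sum_{G\in J}\sum_{t\in G}\left[\ln\frac{\psi_{c_t}(x_t)}{q_t(x_t|x^{t-\tau})}+\ln\frac{\theta_{c_t}(x_t)}{\psi_{c_t}(x_t)}\right]-\tau\ln\alpha. \tag{A.3}$$

The history depends on $\theta$ only through the consumed draws, so the likelihood of $\theta$ is proportional to $\prod_s\prod_{i\le i_s}\theta_s(y_{s,i})$. Given the history alone, the next draw of $s$ thus has law $\bar\theta_{s,i_s}$. It follows that $x_t$ has law $\psi_{c_t}$, whether or not its context is full. The same history determines the coder's prediction, so the first logarithm in (A.3) has nonnegative expectation.

For the second logarithm, condition on $\theta$ as well. By (A.1), an occurrence of a full context $s$ contributes

$$(1-\eta)\,\mathrm{KL}(\theta_s\|\psi_s)-\eta\,\mathrm{KL}(\psi_s\|\theta_s)\ge(1-3\eta)\Delta_{s,i_s}\ge0. \tag{A.4}$$

A stray occurrence in epoch $r\ge0$ contributes $-\mathrm{KL}(\psi_s\|\theta_s)\ge-2\Delta_{s,rN_s}$. The last quantity is determined by $\theta$ and the history at the start of the epoch. At most $n$ epochs of $s$ meet $J$. By (A.2), the stray occurrences of $s$ contribute in total at least

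$$-2b_s\sum_{r=0}^{n-1}\frac{\alpha-1}{rN_s+1}=-\frac{4b_s}{N_s}\cdot\frac{\alpha-1}{2}\ln n-O(1). \tag{A.5}$$

Finally, let $E_{s,i}$ be the event that $s$ is full in some group of $J$ at which $i_s=i$. This event occurs if the first $i+1$ epochs of $s$ contain at most $n$ symbols. Markov's inequality gives $P(E_{s,i}^c)\le(i+1)T/n$. By (A.2) and the Cauchy–Schwarz inequality,

$$\sum_{i<n}E\big[\mathbf 1_{E_{s,i}^c}\Delta_{s,i}\big]=O\Big(\sum_{i<n}\frac{1}{\sqrt{n(i+1)}}\Big)=O(1).$$

By (A.4) and (A.2), the groups in which $s$ is full therefore contribute at least

$$(1-3\eta)\,m_s\sum_{i<n}E\big[\mathbf 1_{E_{s,i}}\Delta_{s,i}\big]\ge(1-3\eta)\,m_s\,\frac{\alpha-1}{2}\ln n-O(1).$$

Add (A.5) and sum over $s$. The error terms do not depend on $q$, so the lemma follows. □

## References

[1] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

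[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Inform. Trans.*, vol. 23, pp. 175–186, 1987.

[3] J. Rissanen, "Complexity of strings in the class of Markov sources," *IEEE Trans. Inform. Theory*, vol. 32, pp. 526–532, 1986.

[4] M. J. Weinberger, N. Merhav, and M. Feder, "Optimal sequential probability assignment for individual sequences," *IEEE Trans. Inform. Theory*, vol. 40, pp. 384–396, 1994.

[5] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1959–1976, 2002.

[6] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *Proc. ICML*, 2013.

[7] A. Korotin, V. V'yugin, and E. Burnaev, "Aggregating strategies for long-term forecasting," arXiv:1803.06727, 2018.

[8] H. Qiu, E. Esposito, and M. Zhang, "Exploiting curvature in online convex optimization with delayed feedback," in *Proc. ICML*, 2025.

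[9] J. C. Duchi, M. I. Jordan, and H. B. McMahan, "Estimation, optimization, and parallelism when data is sparse," in *Proc. NIPS*, 2013.

[10] H. B. McMahan and M. Streeter, "Delay-tolerant algorithms for asynchronous distributed online learning," in *Proc. NIPS*, 2014.

[11] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inform. Theory*, vol. 19, pp. 783–795, 1973.

[12] L. J. Guibas and A. M. Odlyzko, "Periods in strings," *J. Combin. Theory Ser. A*, vol. 30, pp. 19–42, 1981.

[13] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

[14] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[15] R. McNaughton and S. Papert, *Counter-Free Automata*. Cambridge, MA: MIT Press, 1971.
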